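# The Sharp Empirical Bernstein Inequality, with an Application to Budgeted Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study confidence bounds computed from a sample mean $\bar\mu$ and a sample variance $\bar\sigma^2$. Existing closed-form bounds either rely on the central limit theorem and can fail, or are valid but too wide by a constant factor. We remove this trade-off. For $n$ independent observations in $[m,M]$ with mean $\mu$ and every $\alpha\le 1-\Phi(1)\approx0.159$, we prove that

$$\mu\le\bar\mu+z_\alpha\frac{\bar\sigma}{\sqrt n}+(M-\bar\mu)\frac{\log(1/\alpha)}{n}$$

with probability at least $1-\alpha$, where $z_\alpha$ is the exact normal quantile. Both constants and the range of $\alpha$ are optimal. We also find the exact worst-case tail of self-normalized sums of variables bounded from below. As an application, we obtain a closed-form confidence bound for a ratio of means and a policy with logarithmic regret for Budgeted Multi-Armed Bandits. In contrast, $\omega$-UCB, which uses the normal approximation directly, can have almost linear regret.

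## 1 Introduction

In a Budgeted Multi-Armed Bandit (MAB), each play of an arm yields a random reward and consumes a random part of a budget. Optimistic policies rank the arms by an upper confidence bound (UCB) on the ratio of expected reward to expected cost. Such a bound should be valid, tight and cheap to update.

Heyden et al. [1] proposed intervals that use a normal quantile and adapt to the distance between the sample mean and the ends of the range. Their argument for coverage treats the sample mean as Gaussian. This leaves a question that matters well beyond bandits: *what must be added to the textbook interval $\bar\mu\pm z\bar\sigma/\sqrt n$ to make it valid for all bounded distributions and all sample sizes?*

**Example 1 (Revenue per click).** Suppose that $n=10{,}000$ observations in $[0,1]$ have $\bar\mu=0.02$ and $\bar\sigma=0.1$. The textbook 95% interval is $[0.01804,0.02196]$ and has no guarantee. The empirical Bernstein interval of [3] is valid but twice as wide, $[0.01602,0.02398]$. Ours is valid and equals $[0.01803,0.02232]$.

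To our knowledge, each existing interval has one of three drawbacks:

- **(d1) No guarantee.** Coverage holds only asymptotically.
- **(d2) Wrong constant.** The width exceeds the Gaussian width by a constant factor, even as $n\to\infty$.
- **(d3) No simple formula.** The endpoints need numerical inversion or optimization, often over the whole sample.

**Contributions.** (1) We show that it suffices to extend each end of the textbook interval by $\log(1/\alpha)/n$ times the distance from $\bar\mu$ to that end of the range. No constant in this statement can be improved. (2) We determine the worst-case probability that a self-normalized sum crosses a linear boundary, and identify the best curved boundary away from the center. (3) We derive a UCB for a ratio of means under arbitrary correlation, and a policy with logarithmic regret. (4) We show that the logarithmic regret bound stated in [1] fails for every value of the exploration parameter.

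## 2 Problem definition

For observations $X_1,\dots,X_n$, let

$$\bar\mu=\frac1n\sum_i X_i,\qquad \bar\sigma^2=\frac1n\sum_i(X_i-\bar\mu)^2 .$$

Write $\varphi$ for the standard normal density, $\bar\Phi=1-\Phi$ for its tail, and $\alpha_0=\bar\Phi(1)\approx0.1587$. For a one-sided level $\alpha$, define $z$ and $L$ by

$$\bar\Phi(z)=\alpha=e^{-L}.$$

If $\alpha\le\alpha_0$, then $z\ge1$ and $L>1.84$. We seek bounds on the mean that fail with probability at most $\alpha$ for every fixed $n$.

In the bandit problem, arm $k\in\{1,\dots,K\}$ produces iid reward–cost pairs $(R,C)\in[0,1]^2$ with means $\mu_k^r$ and $\mu_k^c>0$. Arms are independent, but the two coordinates of a pair may be dependent. Arm 1 has the largest ratio $\theta^*=\mu_1^r/\mu_1^c$, and $\Delta_k=\theta^*-\mu_k^r/\mu_k^c$. Let $T_B$ be the round in which the total cost reaches the budget $B$, and let $n_k(t)$ count the plays of arm $k$ up to round $t$. As in [1],

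$$\text{Regret}=\sum_k\mu_k^c\Delta_k\,\mathbb E[n_k(T_B)].$$

## 3 Related work

The interval of [1] extends Wilson's score interval and inherits drawback (d1). For Bernoulli data, the coverage of Wilson's 95% interval drops to about 84% for some means, however large $n$ is [5].

Empirical Bernstein inequalities [2, 3] are valid for every $n$. They and their refinements [4] come from exponential moment bounds, which give a coefficient of at least $\sqrt{2L}$ in place of $z$. At 95% confidence this roughly doubles the required sample size.

Valid intervals of asymptotically Gaussian width exist [6, 7, 8], with drawback (d3). Closest to our work is Gaffke's interval [9], whose endpoints are quantiles of a randomly weighted average of the sample. Vlassis and Thomas [10] proved its validity, and Ming et al. [11] proved its asymptotic efficiency. Table 1 compares the widths.

| Interval | Width | Valid for all $n$ | Uses only $n,\bar\mu,\bar\sigma$ |
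|---|---|---|---|
| Textbook | $3.92\,\bar\sigma/\sqrt n$ | no | yes |
| Audibert et al. [2] | $5.72\,\bar\sigma/\sqrt n+24.6/n$ | yes | yes |
| Maurer and Pontil [3] | $5.92\,\bar\sigma/\sqrt{n-1}+20.4/(n-1)$ | yes | yes |
| Waudby-Smith and Ramdas [4] | $(5.43+o(1))\,\sigma/\sqrt n$ | yes | no |
| Gaffke [9, 10, 11] | $(3.92+o(1))\,\sigma/\sqrt n$ | yes | no |
| **Theorem 1** | $3.92\,\bar\sigma/\sqrt n+3.69/n$ | yes | yes |

*Table 1: Two-sided 95% intervals for iid data in $[0,1]$ with variance $\sigma^2$.*

Our proofs use the theorem of [10], which reduces coverage to a question about weighted sums of exponential variables. Fu et al. [12] earlier combined that theorem with a geometric estimate to prove small-deviation inequalities. Our main technical work is a sharp tail inequality for these weighted sums. Differentiating such tails in the weights is a classical technique [13, 14]. Hallman [15] used it at fixed variance, in a tail region defined by inflection points. The step we add is a pair of identities that determine the relevant signs from exactly one standard deviation onward.

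For self-normalized sums, Gaussian tails are known up to a relative error that depends on third moments [16]. For symmetric summands they hold up to the optimal factor of about $3.18$ [17]. Our bound has factor one and needs only a lower bound on the summands, at the price of an additive shift.

For Budgeted MABs, Xia et al. [18] use Hoeffding-type indices. Cayci et al. [19] exploit variances and correlation through Bernstein-type indices.

## 4 Our approach

We first present the confidence bounds, then the policy and its regret.

### 4.1 Confidence intervals

**Theorem 1 (Sharp empirical Bernstein inequality).** *Let $X_1,\dots,X_n$ be independent, with values in $[m,M]$ and common mean $\mu$. For $0<\alpha\le\alpha_0$, define*

$$\psi_-=\bar\mu-z\frac{\bar\sigma}{\sqrt n}-(\bar\mu-m)\frac Ln,\qquad \psi_+=\bar\mu+z\frac{\bar\sigma}{\sqrt n}+(M-\bar\mu)\frac Ln .$$

*Then*

$$\Pr[\mu<\psi_-]\le\alpha\qquad\text{and}\qquad\Pr[\mu>\psi_+]\le\alpha .$$

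*The first bound also holds for $M=\infty$, and the second for $m=-\infty$.*

*Each bound fails for some $n$ and some Bernoulli law in each of the following cases:*

1. *$z$ is replaced by a smaller constant, whatever constant replaces $L$;*
2. *$L$ is replaced by a smaller constant, whatever constant replaces $z$;*
3. *$\alpha_0<\alpha\le1/2$, whatever constant replaces $L$.*

*Proof.* See Appendix A.1. ∎

The central limit theorem forces the term $z\bar\sigma/\sqrt n$. The last term is the "rule of three" [20], which allows for an outcome too rare to have been observed. The theorem says that the sum of these two necessary terms is sufficient.

The lower bound applies to all nonnegative data, even with infinite variance. The proof shows that $[\psi_-,\psi_+]$ contains Gaffke's interval on every sample. Our interval is therefore not the narrower of the two, and it gives a finite-sample bound on the width of Gaffke's.

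The next theorem is the corresponding statement for sums. Their worst case is either Gaussian or a single rare event.

**Theorem 2 (Worst-case tail of self-normalized sums).** *Let $b>0$, $z\ge1$ and $x>0$. Then*

$$\sup\ \Pr\left[\sum_{i=1}^nY_i\ge z\sqrt{\sum_{i=1}^nY_i^2}+bx\right]=\max\{\bar\Phi(z),e^{-x}\},$$

*where the supremum is over all $n$ and all independent $Y_i\ge-b$ with $\mathbb EY_i\le0$.*

*Proof.* See Appendix A.2. ∎

Curved boundaries can do slightly better. Let $\Gamma_a$ denote a gamma variable with shape $a$ and unit scale, and let $Q_\alpha(a)$ be its upper $\alpha$-quantile. Define

$$q_\alpha(v)=\max\left\{Q_\alpha(1+v)-v,\ 3+\sqrt{3+v}\right\}.$$

**Theorem 3 (Curved boundary).** *Let $0<\alpha<1$.*

*(a) For independent $Y_i\ge-1$ with $\mathbb EY_i\le0$, we have $\Pr[\sum_iY_i\ge q_\alpha(\sum_iY_i^2)]\le\alpha$.*

*(b) If a continuous nondecreasing function $\beta$ can replace $q_\alpha$ in (a), then $\beta(k)\ge Q_\alpha(1+k)-k$ for all integers $k\ge0$.*

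*(c) In the setting of Theorem 1, let $v=n\bar\sigma^2/(\bar\mu-m)^2$, with $v=0$ if $\bar\mu=m$. Then $\Pr[\mu<\bar\mu-(\bar\mu-m)q_\alpha(v)/n]\le\alpha$.*

*Proof.* See Appendix A.6. ∎

For $\alpha<\alpha_0$ and large $v$, the first entry of the maximum is the larger one and equals $z\sqrt v+(z^2+2)/3+o(1)$. Hence $q_\alpha$ is the least possible boundary at all large integers. For $\alpha=0.025$, the additive constant falls from $3.69$ to $1.95$ as $v$ grows.

### 4.2 $\psi$-UCB

Given $n$ reward–cost pairs, let $S_r,S_c,S_{rr},S_{rc},S_{cc}$ be the sums of $R_i,C_i,R_i^2,R_iC_i,C_i^2$. Put

$$A_2=S_c^2-z^2S_{cc},\qquad A_1=S_c(S_r+L)-z^2S_{rc},\qquad A_0=(S_r+L)^2-z^2S_{rr},$$

$$\Psi(\alpha)=\frac{A_1+\sqrt{A_1^2-A_2A_0}}{A_2}\ \text{ if }A_2>0,\qquad\Psi(\alpha)=\infty\ \text{ otherwise}.$$

This is Fieller's construction [21] in score form, with $L$ added to the total reward.

**Theorem 4 (UCB for a ratio of means).** *Let the pairs $(R_i,C_i)$ be independent, with $R_i\le1$, $C_i\ge0$ and common means $\mu^r\ge0$, $\mu^c>0$. For $\alpha\le\alpha_0$,*

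$$\Pr[\mu^r/\mu^c\ge\Psi(\alpha)]\le\alpha .$$

*Proof.* Suppose $A_2>0$. The quadratic

$$A_2\theta^2-2A_1\theta+A_0=(\theta S_c-S_r-L)^2-z^2\sum_i(\theta C_i-R_i)^2$$

is negative at $\theta=(S_r+L)/S_c$, and $\Psi(\alpha)$ is its larger root. Therefore

$$\theta\ge\Psi(\alpha)\iff\theta S_c-S_r\ge z\sqrt{\textstyle\sum_i(\theta C_i-R_i)^2}+L. \tag{1}$$

For $\theta=\mu^r/\mu^c$, the variables $\theta C_i-R_i$ have mean zero and are at least $-1$. Apply Theorem 2 with $x=L$. ∎

In round $t$, the policy **$\psi$-UCB** plays an arm with the largest $\Psi(\alpha(t))$, where

$$\alpha(t)=\frac1{(t+3)\log^3(t+3)}.$$

It stores five sums per arm. It needs no knowledge of the budget, the variances or the smallest expected cost.

### 4.3 Regret analysis

**Theorem 5 (Regret of $\psi$-UCB).** *Let $V_k$ be the variance of $R-\theta^*C$ under arm $k$. Then*

$$\limsup_{B\to\infty}\frac{\text{Regret}}{\log B}\le\sum_{k:\Delta_k>0}2\left(\frac{V_k}{\mu_k^c\Delta_k}+\Delta_k+1\right).$$

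*Proof.* See Appendix A.7. ∎

The term $2V_k/(\mu_k^c\Delta_k)$ is the Lai–Robbins coefficient of a Gaussian arm with the same moments. For bounded arms, the bound in [19, Theorem 1] has a factor above $84$ in place of $2$ and assumes known second moments. We do not claim that Theorem 5 is optimal among all policies.

We now compare with $\omega$-UCB [1]. Its confidence limits are the solutions $\mu$ of

$$n(\bar\mu-\mu)^2=2\rho\eta\,\mu(1-\mu)\log t,$$

where $\rho>0$ and $\eta\in[0,1]$. Its index is the upper limit for the reward divided by the lower limit for the cost. Theorem 6 of [1] asserts logarithmic regret for $\rho\ge1$. The normal approximation behind that assertion is not accurate enough.

**Theorem 6 (Regret of $\omega$-UCB).** *For all $\rho>0$ and $\varepsilon>0$, there is a two-armed instance on which $\omega$-UCB has regret at least $B^{1-\varepsilon}$ for all large $B$. This holds however the values $\eta\in[0,1]$ are chosen or estimated.*

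*Proof.* See Appendix A.8. ∎

## 5 Conclusions

The textbook normal interval becomes valid for all bounded data once the rule of three is added to it, and neither term can be reduced. The same correction applies to self-normalized sums and to ratios of means. It yields a closed-form policy for Budgeted MABs with logarithmic regret. Our confidence bounds require independent observations and a fixed sample size. We have not determined whether Theorem 1 holds with the same constants for the average of unequal means.

## A Proofs and derivations

Below, $E,E',E_0,E_1,\dots$ are standard exponential variables and $\mathcal N$ is standard normal. These variables, and all gamma variables in a sum, are independent. Put $D_i=E_i/(E_0+\dots+E_n)$. We use two known results.

**Fact 1** (Vlassis and Thomas [10]; see [11, Theorem 2.1]). *For $x\in[0,\infty)^n$, let*

$$\mathcal K(x)=\Pr\Big[\sum_{i=1}^nx_iD_i\le1\Big]=\Pr\Big[\sum_{i=1}^n(x_i-1)E_i\le E_0\Big].$$

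*If $X_1,\dots,X_n$ are independent and nonnegative with $\mathbb EX_i\le1$, then $\Pr[\mathcal K(X)\le\alpha]\le\alpha$ for all $\alpha\in[0,1]$.*

**Fact 2** (a special case of [22, Theorem 1.1]). *Let $f$ be the density of a nondegenerate Gaussian variable plus a finite linear combination of gamma variables, all independent. Then $f''$ changes sign exactly twice.*

Only Theorem 3 needs Fact 2 for general shapes. For exponential summands it is classical: by Rolle's theorem, convolution with an exponential density does not increase the number of sign changes.

### A.1 Proof of Theorem 1

For real numbers $c_1,\dots,c_n\le1$, write

$$s=\Big(\sum_{i=1}^nc_i^2\Big)^{1/2},\qquad U=E_0+\sum_{i=1}^nc_i(E_i-1). \tag{2}$$

We need two lemmas, proved in Appendices A.3 and A.5.

**Lemma 1.** *For $z\ge1$ and $x>0$, we have $\Pr[U\ge zs+x]\le\max\{\bar\Phi(z),e^{-x}\}$.*

**Lemma 2.** *If $\sum_{i=1}^nc_i=0$ and $t\ge s+7/4$, then*

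$$\Pr\Big[n\Big(D_0+\sum_{i=1}^nc_iD_i\Big)\ge t\Big]\le\Pr[U\ge t].$$

**Step 1: Coverage.** By translation and reflection, it suffices to treat $\psi_-$ with $m=0$ and $M=\infty$. The case $\mu=0$ is trivial, so let $\mu>0$.

Fix a sample $x$ with $\mu<\psi_-$. Then $\bar\mu>0$. The numbers $c_i=1-x_i/\bar\mu$ are at most 1, sum to zero, and give $s=\sqrt n\,\bar\sigma/\bar\mu$. Since $D_0+\dots+D_n=1$,

$$\mathcal K(x/\mu)=\Pr\Big[n\Big(D_0+\sum_{i=1}^nc_iD_i\Big)\ge n\Big(1-\frac\mu{\bar\mu}\Big)\Big]. \tag{3}$$

The inequality $\mu<\psi_-$ says that $n(1-\mu/\bar\mu)>zs+L$. As $zs+L\ge s+7/4$, Lemmas 2 and 1 give $\mathcal K(x/\mu)\le\alpha$. By Fact 1, such samples have probability at most $\alpha$.

**Step 2: Optimality.** Consider the lower limit with constants $z',L'$ in place of $z,L$. The upper limit is symmetric.

1. For Bernoulli$(1/2)$ data, the failure probability tends to $\bar\Phi(z')$. This exceeds $\alpha$ if $z'<z$.

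2. If $L'<L$, choose $\lambda$ with $\max\{L',0\}<\lambda<L$ and take Bernoulli$(1-\lambda/n)$ data. With probability tending to $e^{-\lambda}>\alpha$, all observations equal 1. The lower limit is then $1-L'/n>\mu$.

3. Let $z'=z\in[0,1)$. Fix an integer $k\ge1$ and take Bernoulli$(\lambda/n)$ data with $\lambda<k-z\sqrt k$. On a sample with $j\ge k$ ones, $n$ times the lower limit tends to $j-z\sqrt j>\lambda$. So the failure probability is asymptotically at least $\Pr[\mathrm{Poisson}(\lambda)\ge k]=\Pr[\Gamma_k\le\lambda]$. By the Edgeworth expansion,
$$\Pr[\Gamma_k\le k-z\sqrt k]=\bar\Phi(z)+\frac{(1-z^2)\varphi(z)}{3\sqrt k}+O(1/k).$$
This exceeds $\alpha$ for large $k$. Choose $\lambda$ close to $k-z\sqrt k$. ∎

### A.2 Proof of Theorem 2

By scaling, let $b=1$. For a realization $y$, use (2) with $c_i=-y_i$. Then

$$\mathcal K(1+y)=\Pr\Big[U\ge\sum_iy_i\Big]. \tag{4}$$

Lemma 1 and Fact 1 give the upper bound.

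For symmetric signs $Y_i=\pm1$, the probability tends to $\bar\Phi(z)$. Next, fix $\lambda>x$ and let

$$Y_i=\lambda/n\ \text{ with probability }\frac n{n+\lambda},\qquad Y_i=-1\ \text{ otherwise}. \tag{5}$$

These variables have mean zero. With probability tending to $e^{-\lambda}$, all are positive, in which case $\sum_iY_i=\lambda$ and $\sum_iY_i^2=\lambda^2/n$. The boundary is then crossed for large $n$. Let $\lambda\downarrow x$. ∎

### A.3 Proof of Lemma 1

We bound the tail at one standard deviation and then show that it decays fast enough. The following lemma, proved in Appendix A.4, supplies both estimates.

**Lemma 3.** *Let $Z=\sigma_0\mathcal N+\sum_{i=1}^Jc_i(\Gamma_{a_i}-a_i)$, where $\sigma_0>0$, $c_i\ne0$, $a_i>0$, and $a_i=1$ whenever $c_i<0$. Let $f$ be its density and $\sigma^2$ its variance. Put $c_0=0$, $c_-=\min_{i\ge0}c_i$ and $c_+=\max_{i\ge0}c_i$.*

*(a) $f'(t)<0$ for $t>-c_-$.*

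*(b) For $t\ge\sigma$,*
$$-\frac{f'(t)}{f(t)}\ge\frac{t+c_+}{\sigma^2+c_+t}.$$

*(c) $\Pr[Z\ge\sigma]\le\bar\Phi(1)$.*

*(d) Let $t\ge\sigma$. Replacing the terms with $c_i<0$ by centered Gaussians of the same variance does not decrease $\Pr[Z\ge t]$. If there are no such terms, then $f''(t)\ge0$.*

**Step 1: Reductions.** Let $W=U-E_0$. Conditioning on $W$ gives

$$e^x\Pr[U\ge zs+x]=\mathbb E\min\{e^x,e^{W-zs}\}. \tag{6}$$

The right side is nondecreasing in $x$, while the probability itself is nonincreasing. It therefore suffices to treat $x=L(z):=-\log\bar\Phi(z)$.

Suppose $s\le1/2$. Since $-\log(1-c)-c\le c^2$ for $|c|\le1/2$, we have $\mathbb Ee^{W-zs}\le e^{s^2-s}\le1$. The claim follows from (6).

Now suppose $s>1/2$. Add $\sigma_0\mathcal N$ to $U$ and $\sigma_0^2$ to $s^2$. The original $U$ has a continuous law, so it suffices to prove the claim for each $\sigma_0>0$. Lemma 3 applies to $Z=U-1$, with $\sigma^2=1+s^2$ and $c_+=1$.

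**Step 2: The case $z=1$.** Put $t(z)=zs+L(z)$. For $s>1/2$ we have $\sqrt{1+s^2}-s<0.62$, so $t(1)>1+\sigma$. Lemma 3(c) gives

$$\Pr[U\ge t(1)]\le\bar\Phi(1). \tag{7}$$

By Lemma 3(b), the density $p$ of $U$ satisfies $-p'(t)/p(t)\ge t/(t+s^2)$ for $t\ge t(1)$.

**Step 3: The case $z>1$.** Let $H=L'=\varphi/\bar\Phi$. Then $H'=H(H-z)$, and the standard Mills ratio bounds give $0<H-z<1/z$. Define

$$r(z)=\frac{p(t(z))\,t'(z)}{\varphi(z)} .$$

Using $t'=s+H$ and $t=zs+L$, we obtain for $z\ge1$

$$
\begin{aligned}
(\log r)'&\le-\frac{(s+H)\,t}{t+s^2}+\frac{H(H-z)}{s+H}+z\\
&=-s\,\frac{(s^2+zs+L)(s+2H-z)-s(s+H)^2}{(s+H)(t+s^2)}\\
&=-s\,\frac{s\,\big(L-(H-z)^2\big)+L(2H-z)}{(s+H)(t+s^2)} .
\end{aligned}
$$

This is negative because $L>1>(H-z)^2$ and $H>z$. So $r$ decreases, and hence so does its average

$$\frac{\int_z^\infty r(u)\varphi(u)\,du}{\bar\Phi(z)}=\frac{\Pr[U\ge t(z)]}{\bar\Phi(z)}.$$

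By (7), this ratio is at most 1 at $z=1$. ∎

### A.4 Proof of Lemma 3

Put $w_0=\sigma_0^2$ and $w_i=a_ic_i^2$, so that $\sigma^2=\sum_{i\ge0}w_i$. The assumptions imply $\sigma>-c_-$. The Gaussian part makes $f$ positive and analytic, and justifies the Fourier inversions below.

**Step 1: Two identities.** Let $f_c$ be the density of $Z+cE$. Its characteristic function is $\hat f_c=\hat f/(1-\mathrm ic\xi)$, so $f=f_c+cf_c'$. Differentiating $\log\hat f$ gives $\hat f'(\xi)=-\xi\sum_{i\ge0}w_i\hat f_{c_i}(\xi)$, that is,

$$tf(t)=-\sum_{i\ge0}w_if_{c_i}'(t).$$

Fix $t$ and put $h(c)=f_c''(t)$, a continuous function of $c$. Differentiating the last identity gives the first formula below. Substituting $f_c'=f'-cf_c''$ into it gives the second:

$$f(t)+tf'(t)=-\sum_{i\ge0}w_ih(c_i),\qquad tf(t)+\sigma^2f'(t)=\sum_{i\ge0}w_ic_ih(c_i).$$

Thus, for every real $\gamma$,

$$(t+\gamma)f(t)+(\sigma^2+\gamma t)f'(t)=\sum_{i\ge0}w_i(c_i-\gamma)h(c_i). \tag{8}$$

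Applying $f=f_c+cf_c'$ twice also gives

$$c^2h(c)=\mathbb E\,G(t-cE),\qquad\text{where }G(u)=f(u)-f(t)-f'(t)(u-t). \tag{9}$$

**Step 2: Proof of (a).** By Fact 2, $f'$ increases, then decreases, then increases, and it vanishes at $\pm\infty$. So $f$ has a unique mode $t_0$, and $f'<0$ to its right.

At $t=t_0$ we have $G\le0$, so $h\le0$ by (9). With $\gamma=c_-$, (8) gives $(t_0+c_-)f(t_0)\le0$. Hence $t_0\le-c_-$.

**Step 3: The sign of $h$.** From now on let $t\ge\sigma$, so $f'(t)<0$. The set $\{u:f'(u)<f'(t)\}$ is empty or is an interval with endpoint $t$. The function $G$ decreases on this set and increases elsewhere. Also $G(t)=0$ and $G(\pm\infty)=\pm\infty$. Hence there is a point $u^*$ such that $(u-u^*)G(u)\ge0$ for all $u$.

Let $I_c=(-\infty,t)$ for $c>0$ and $I_c=(t,\infty)$ for $c<0$. By (9),

$$|c|^3e^{(t-u^*)/c}\,h(c)=\int_{I_c}G(u)\,e^{(u-u^*)/c}\,du .$$

The right side is nonincreasing in $c$ on each of the half-lines $c<0$ and $c>0$. If $u^*\le t$, it is nonnegative for all $c<0$. If $u^*\ge t$, it is nonpositive for all $c>0$. In either case there is a $\gamma^*\in[-\infty,\infty]$ with

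$$h(c)\ge0\ \text{ for }c\le\gamma^*,\qquad h(c)\le0\ \text{ for }c\ge\gamma^*. \tag{10}$$

**Step 4: Proof of (b).** Let $\gamma$ be the point of $[c_-,c_+]$ nearest to $\gamma^*$. By (10), the right side of (8) is nonpositive. Since $t+\gamma>0$ and $f'(t)<0$, this forces

$$\sigma^2+\gamma t>0\qquad\text{and}\qquad-\frac{f'(t)}{f(t)}\ge\frac{t+\gamma}{\sigma^2+\gamma t}. \tag{11}$$

The last fraction is nonincreasing in $\gamma$, because its derivative has the sign of $\sigma^2-t^2$. Replacing $\gamma$ by $c_+$ proves (b).

**Step 5: The extreme weights.** With $\gamma=-\sigma^2/t$, (8) becomes

$$(t^2-\sigma^2)f(t)=\sum_{i\ge0}w_i(\sigma^2+c_it)\,h(c_i). \tag{12}$$

We claim that

$$h(c_-)\ge0\ \text{ if }t\ge\sigma,\qquad h(c_+)\le0\ \text{ if }t=\sigma. \tag{13}$$

Suppose $h(c_-)<0$. Then $\gamma^*<c_-$, so every $h(c_i)$ is nonpositive, and (11) gives $\sigma^2+c_-t>0$. The right side of (12) is then negative, while the left side is not.

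Suppose $t=\sigma$ and $h(c_+)>0$. Then every $h(c_i)$ is nonnegative, and $\sigma+c_i>0$ for all $i$. The right side of (12) is then positive, while the left side is zero. This proves (13).

**Step 6: Proof of (c) and (d).** Let $P=\Pr[Z\ge t]$. Differentiating the characteristic function in its parameters gives

$$\frac{\partial P}{\partial c_i}=-a_ic_if_{c_i}'(t),\qquad\frac{\partial P}{\partial w_0}=-\frac12f'(t).$$

Replace $c_i$ by $(1-\epsilon)c_i$ and add the lost variance to the Gaussian part. The derivative of $P$ at $\epsilon=0$ is

$$w_i\big(f_{c_i}'(t)-f'(t)\big)=-w_ic_i\,h(c_i). \tag{14}$$

For (c), take $t=\sigma$. Clip all weights to $[-\kappa,\kappa]$ and decrease $\kappa$ to zero, keeping the variance fixed in this way. At each moment, every moving weight equals the current $c_+$ or $c_-$. By (13) and (14), $P$ does not decrease along this piecewise smooth path. At its end $Z$ is Gaussian and $P=\bar\Phi(1)$.

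For (d), clip only the negative weights and use the first half of (13). If there are none, then $c_-=0$ and $f''(t)=h(0)\ge0$. ∎

### A.5 Proof of Lemma 2

For $n=1$ the left side is zero, so let $n\ge2$. Set $c_0=1$ and $c_i=0$ for $i>n$. Since $\sum_{i=1}^nc_i=0$, we have $U=\sum_{i\ge0}c_iE_i$. For $N\ge n$, define

$$\Sigma_N=E_0+\dots+E_N,\qquad T_N=\frac{NU}{\Sigma_N},\qquad F_N(u)=\Pr[T_N\ge u].$$

The left side of the lemma is $F_n(t)$, and $F_N(t)\to\Pr[U\ge t]$ by the law of large numbers. It suffices to show $F_N(t)\le F_{N+1}(t)$. Put $y=-\min_ic_i\ge0$.

**Step 1: $F_N$ is convex on $(1+y,\infty)$.** The variable $T_N$ is a nonconstant linear function of a uniform point in a simplex. Its density $g$ is therefore bounded, piecewise polynomial, and continuous inside its support. Fix $u>1+y$ that is not a breakpoint, and consider

$$Z_u=\Sigma_N(T_N-u)=\sum_{i=0}^N(Nc_i-u)E_i .$$

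Its mean is $N-(N+1)u$ and its smallest weight is $-Ny-u$. Apply Lemma 3(a) and let $\sigma_0\to0$. This shows that the tail of $Z_u$ is convex to the right of

$$N-(N+1)u+Ny+u=N(1+y-u)<0 .$$

Since $T_N$ and $\Sigma_N$ are independent, $Z_u$ has density $x\mapsto\mathbb E[g(u+x/\Sigma_N)/\Sigma_N]$. By dominated convergence, its derivative at zero is $g'(u)\,\mathbb E\Sigma_N^{-2}$, where the expectation is finite because $N\ge2$. Hence $g'(u)\le0$, and $g$ is nonincreasing on $(1+y,\infty)$.

**Step 2: The point $t$ is far enough to the right.** Among $c_1,\dots,c_n$, one entry equals $-y$ and the others sum to $y$. Hence $y\le n-1$. By Cauchy–Schwarz, $s\ge y\sqrt{n/(n-1)}\ge y+y/(2n)$. Therefore

$$(1+y)\frac{N+1}N\le1+y+\frac{1+y}n\le1+s+\frac{n+1}{2n}\le t .$$

**Step 3: Jensen's inequality.** We have $T_{N+1}=T_N/\zeta$, where

$$\zeta=\frac N{N+1}\Big(1+\frac{E_{N+1}}{\Sigma_N}\Big)$$

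is independent of $T_N$. Since $\mathbb E\Sigma_N^{-1}=1/N$, we have $\mathbb E\zeta=1$. By Step 2, $t\zeta>1+y$ almost surely. Step 1 now gives $F_{N+1}(t)=\mathbb EF_N(t\zeta)\ge F_N(t)$. ∎

### A.6 Proof of Theorem 3

**Step 1: A gamma comparison.** With the notation (2) and $v=s^2$, we show that

$$\Pr[U\ge t]\le\Pr[\Gamma_{1+v}\ge v+t]\qquad\text{for }t\ge3+\sqrt{3+v}. \tag{15}$$

By continuity, we may add a term $\sigma_0\mathcal N$ to $U$ and include its variance in $v$. By Lemma 3(d), applied to $U-1$, we may then assume that $c_1,\dots,c_n\ge0$. Put $c_0=0$, $w_0=\sigma_0^2$ and $w_i=c_i^2$. For $0\le\lambda<1$, let

$$U_\lambda=\Gamma_{1+\lambda v}-\lambda v+\sqrt{1-\lambda}\,\sigma_0\mathcal N+\sum_{i=1}^nc_i\big(\Gamma^{(i)}_{1-\lambda}-(1-\lambda)\big).$$

This path runs from $U$ to $\Gamma_{1+v}-v$, with constant mean $1$ and variance $1+v$. Use the identity

$$-\log(1-\mathrm ic\xi)-\mathrm ic\xi=c^2(\mathrm i\xi)^2\int_0^1\frac{u\,du}{1-\mathrm iuc\xi}.$$

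It shows that the logarithm of the characteristic function of $U_\lambda$ has $\lambda$-derivative

$$(\mathrm i\xi)^3\sum_{j\ge0}w_j(1-c_j)\int_0^1\frac{u^2\,du}{(1-\mathrm iu\xi)(1-\mathrm iuc_j\xi)}.$$

Let $g_{j,u}$ be the density of $U_\lambda+uE+uc_jE'$. Fourier inversion gives

$$\frac d{d\lambda}\Pr[U_\lambda\ge t]=\sum_{j\ge0}w_j(1-c_j)\int_0^1u^2g_{j,u}''(t)\,du .$$

The variable with density $g_{j,u}$ has nonnegative weights, mean at most $3$ and variance at most $3+v$. So $g_{j,u}''(t)\ge0$ by Lemma 3(d). This proves (15).

**Step 2: Parts (a) and (c).** By (15), $\Pr[U\ge q_\alpha(s^2)]\le\alpha$. Part (a) follows from (4) and Fact 1. Since $q_\alpha(s^2)\ge s+3$, part (c) follows from (3), Lemma 2 and Fact 1.

**Step 3: Part (b).** Use the variables (5) with any $\lambda>\max\{0,k+\beta(k)\}$. If exactly $j\le k$ of them are negative, then $\sum_iY_i\to\lambda-j>\beta(j)$ and $\sum_iY_i^2\to j$. The boundary is thus crossed for large $n$. Hence

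$$\alpha\ge\Pr[\mathrm{Poisson}(\lambda)\le k]=\Pr[\Gamma_{1+k}>\lambda].$$

So every such $\lambda$ is at least $Q_\alpha(1+k)$, which proves (b). ∎

### A.7 Proof of Theorem 5

Fix an arm $k$ with $\Delta_k>0$. Let $0<\varepsilon<\Delta_k$ and $\theta=\theta^*-\varepsilon$. Write $\Psi_{j,n}(\alpha)$ for the bound computed from the first $n$ samples of arm $j$. If arm $k$ is played, then either the index of arm 1 is at most $\theta$ or the index of arm $k$ exceeds $\theta$. Constants below may depend on $\varepsilon$ and on the instance, but not on $B$.

**Step 1: The horizon.** Let $\mu_{\min}=\min_j\mu_j^c$ and $\tau=\lceil2B/\mu_{\min}\rceil$. For $t\ge\tau$, Azuma's inequality gives $\Pr[T_B>t]\le e^{-t\mu_{\min}^2/8}$. So the expected number of rounds after $\tau$ is $O(1)$.

**Step 2: The optimal arm.** Theorem 4 gives $\Pr[\Psi_{1,n}(\alpha(t))\le\theta]\le\alpha(t)$. By (1), this event also implies $\theta S_c-S_r>0$. The summands are bounded and have mean $-\varepsilon\mu_1^c$, so Hoeffding's inequality bounds the probability by $e^{-\kappa n}$ for some $\kappa>0$. Now

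$$\sum_{n\ge1}\min\{\alpha(t),e^{-\kappa n}\}=O\Big(\frac1{(t+3)\log^2(t+3)}\Big),$$

which is summable in $t$. These rounds contribute $O(1)$.

**Step 3: The suboptimal arm.** By (1), the bound $\Psi$ does not decrease when $\alpha$ decreases. So the number of remaining plays is at most the number of $n\ge0$ with $\Psi_{k,n}(\alpha(\tau))>\theta$. For arm $k$, put

$$g=\mathbb E[\theta C-R]>0,\qquad w=\mathbb E[(\theta C-R)^2],\qquad\ell=\min\Big\{\frac{g^2}{2(w+g)},\frac{\mu_k^c}2\Big\}.$$

From $\sqrt{1-u}\le1-u/2$ and $C^2\le C$, we get

$$g\ge\sqrt{2\ell w}+\ell,\qquad(\mu_k^c)^2\ge2\ell\,\mathbb EC^2 .$$

Both inequalities become strict when $\ell$ is replaced by $\ell/(1+\varepsilon)$. They remain strict when the four moments are replaced by sample averages within some distance $\delta>0$.

Let $z$ and $L$ correspond to $\alpha(\tau)$, and let $n\ge(1+\varepsilon)L/\ell$. Since $z^2\le2L$, the two sample inequalities imply the right side of (1) and $A_2>0$. Hence $\Psi_{k,n}(\alpha(\tau))\le\theta$ unless a sample average deviates by more than $\delta$. This has probability exponentially small in $n$.

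**Step 4: The final bound.** We have shown that $\mathbb E[n_k(T_B)]\le(1+\varepsilon)L/\ell+O(1)$, where $L\sim\log B$. As $\varepsilon\to0$, we have $g\to\mu_k^c\Delta_k$ and $w\to V_k+(\mu_k^c\Delta_k)^2$. Thus

$$\frac{\mu_k^c\Delta_k}{\ell}\to\max\Big\{\frac{2V_k}{\mu_k^c\Delta_k}+2\mu_k^c\Delta_k+2,\ 2\Delta_k\Big\}.$$

Use $\mu_k^c\le1$ and sum over $k$. ∎

### A.8 Proof of Theorem 6

Choose $p\in(0,1/8]$ with $16\rho p\log(1/p)<\varepsilon$. Both arms have constant reward $1/2$. Arm 1 has Bernoulli$(p)$ costs, and arm 2 has constant cost $2p$. Then arm 1 is optimal and $\mu_2^c\Delta_2=1/2$. The index of arm 2 is always at least its sample ratio $1/(4p)$.

Put $\tau=B/(2p)+1$ and $n=\lfloor16\rho p\log\tau\rfloor+1$. Consider the event that the first $n$ costs of arm 1 all equal 1. As long as arm 1 has been played at most $n$ times, every round costs at least $2p$, so $t\le\tau$.

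After $n$ plays, the lower limit for the cost of arm 1 is at least $n/(n+2\rho\log\tau)$. The upper limit for its reward is at most 1. Its index is therefore at most

$$1+\frac{2\rho\log\tau}n<1+\frac1{8p}\le\frac1{4p}.$$

So arm 1 is never played again, and arm 2 is played at least $(B-n)/(2p)$ times. The event has probability $p^n$. Consequently,

$$\text{Regret}\ge p^n\,\frac{B-n}{4p}\ge\frac{B-n}4\,\tau^{-16\rho p\log(1/p)}\ge B^{1-\varepsilon}$$

for all large $B$. ∎
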